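# Normal Cones of Maximal Faces of Completely Positive Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal faces of the cone of completely positive matrices are usually obtained from exposed rays of the copositive cone. We show that exposed rays do not give all of them, and we determine what takes their place. Up to linear isomorphism, the normal cones of maximal faces of completely positive cones are exactly the nonzero pointed polyhedral cones. Maximal faces given by no exposed ray exist in every order $n\ge 26$, and the largest dimension of the normal cone of a maximal face is $n(n+1)/2-\Theta(n)$. We also prove that it is coNP-complete to decide whether a copositive matrix defines a maximal face, even when the matrix is extremal and all its minimal zeros are given.

## 1 Introduction

Many nonconvex quadratic and combinatorial problems can be written as linear problems over the cone $\mathbb{CP}(n)$ of completely positive matrices [5], whose dual is the copositive cone $\mathbb{COP}(n)$. Regularization and duality for these problems are expressed through the faces of the two cones. Describing the faces is a standing problem of the subject [4].

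The maximal faces of $\mathbb{COP}(n)$ were found by Dickinson [6]. For $\mathbb{CP}(n)$, his results give two one-sided statements: every maximal face is cut out by an *extreme* ray of $\mathbb{COP}(n)$, and every *exposed* ray cuts out a maximal face. A gap remains, because $\mathbb{COP}(n)$ has extreme rays that are not exposed.

Subsequent constructions of maximal faces rest on the second statement. Holmgren and Zhang (see [13]) obtain them from exposed rays of lower order. Kostyukova and Tchemisova [13] use circulant exposed matrices and their borderings. They prove that the least dimension of a maximal face is $n$ for odd $n\ge5$ and lies between $n$ and $n+3$ for even $n\ge6$. Extreme copositive rays are classified for $n\le6$ [1, 9], and Dickinson and Hildebrand [7] test extremality and exposedness by linear systems built from minimal zeros. Other recent work treats faces of large cp-rank [14] and cones over other base cones [16, 17].

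In [13], the missing description of exposed rays is named as the main obstacle to understanding the maximal faces of $\mathbb{CP}(n)$. This raises a prior question: do the exposed rays give all maximal faces? To our knowledge, it has not been answered. The relevant object is the *normal cone* $\mathbb{COP}(n)\cap\mathcal F^\perp$ of a maximal face $\mathcal F$, which is a ray precisely when $\mathcal F$ is given by an exposed ray.

In this paper we answer the question in the negative for all $n\ge26$ and classify the normal cones that occur.

- They are always polyhedral. Conversely, every nonzero pointed polyhedral cone with $f$ facets occurs in order $O(f)$.
- Their least possible codimension in the space of symmetric matrices lies between $n$ and $707n$. Thus a normal cone can be almost full-dimensional.
- Maximality has a finite criterion in terms of minimal zeros. Unlike extremality and exposedness, it is coNP-complete to decide from these data.

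Section 2 fixes the notation and collects known facts. Section 3 proves polyhedrality and the criterion. Section 4 contains the counterexample and the complexity result. The classification is completed in Section 5, and the dimension estimate is proved in Section 6. Section 7 concludes.

## 2 Notation and basic definitions

### 2.1 Copositive matrices and their zeros

Let $[n]=\{1,\dots,n\}$, and let $\mathbb S(n)$ be the space of symmetric $n\times n$ matrices. We write $e_i$ for the standard basis vectors, $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $x\circ y$ for the entrywise product. Put $A[x]:=x^\top Ax$. Then
$$\mathbb{COP}(n)=\{A\in\mathbb S(n):A[x]\ge0\ \ \forall x\ge0\},\qquad \mathbb{CP}(n)=\operatorname{cone}\{xx^\top:x\ge0\}.$$

For $A\in\mathbb{COP}(n)$, let $Z(A):=\{x\ge0:A[x]=0\}$. The nonzero elements of $Z(A)$ are the *zeros* of $A$. If there are none, $A$ is *strictly copositive*. A zero is *minimal* if no other zero has a strictly smaller support. Every zero $x$ minimizes $A[\cdot]$ on the orthant. Hence the principal submatrix of $A$ on $\operatorname{supp}x$ is positive semidefinite, and
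$$Ax\ge0,\qquad (Ax)_i=0\quad\forall i\in\operatorname{supp}x.\tag{1}$$

**Lemma 1** ([10]). *Up to scaling, a copositive matrix has finitely many minimal zeros, and every zero is a sum of minimal zeros. The principal submatrix on the support of a minimal zero has a one-dimensional kernel.*

The next lemma is due to Dickinson and Hildebrand [7]. We include a short proof.

**Lemma 2.** *Let $A\in\mathbb{COP}(n)$ and $B\in\mathbb S(n)$. Suppose that $B[x]\ge0$ on $Z(A)$, and that $(Bx)_i\ge0$ whenever $x\in Z(A)$, $B[x]=0$ and $(Ax)_i=0$. Then, for all small $\delta>0$, the matrix $A+\delta B$ is copositive and*
$$Z(A+\delta B)=\{x\in Z(A):B[x]=0\}.$$

**Proof.** Suppose that $A+\delta_kB$ is not copositive for a sequence $\delta_k\downarrow0$. Let $x^k$ minimize its form on the standard simplex, with value $m_k<0$. We may assume that the $x^k$ have a common support $I$ and converge to some $x$. Optimality gives $((A+\delta_kB)x^k)_i=m_k$ for $i\in I$. Since $m_k\to0$, we get $x\in Z(A)$ and $(Ax)_i=0$ on $I$. Therefore
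$$0>m_k=x^\top(A+\delta_kB)x^k=\delta_k\,(x^k)^\top Bx.$$
In the limit $B[x]\le0$, so $B[x]=0$. Then $Bx\ge0$ on $I$, which contradicts the display.

Thus $A+\delta_0B$ is copositive for some $\delta_0>0$. For $0<\delta<\delta_0$, the matrix $A+\delta B$ is a strict convex combination of $A$ and $A+\delta_0B$. This gives both assertions. $\Box$

If $B$ ranges over a polytope of matrices satisfying the hypotheses, the bound on $\delta$ can be chosen uniformly. It suffices to take a $\delta_0$ that works for all vertices.

### 2.2 Faces of the completely positive cone and their normal cones

A face of $\mathbb{CP}(n)$ is *maximal* if it is maximal among the faces different from $\mathbb{CP}(n)$. A nonzero copositive matrix is *extremal* (*exposed*) if it generates an extreme (exposed) ray of $\mathbb{COP}(n)$. For $A\in\mathbb{COP}(n)$ and $Z\subset\mathbb R^n_+$, put
$$\mathcal F(A):=\mathbb{CP}(n)\cap A^\perp=\operatorname{cone}\{xx^\top:x\in Z(A)\},$$
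$$\mathcal N(Z):=\{B\in\mathbb{COP}(n):B[x]=0\ \ \forall x\in Z\}.$$

**Theorem 1** ([6], Theorems 2.17 and 2.20). *Every maximal face of $\mathbb{CP}(n)$ equals $\mathcal F(A)$ for an extremal $A$. If $A$ is exposed, then $\mathcal F(A)$ is maximal.*

The *normal cone* of a face $\mathcal F$ is $\mathbb{COP}(n)\cap\mathcal F^\perp$. The normal cone of $\mathcal F(A)$ is $\mathcal N(Z(A))$, the smallest exposed face of $\mathbb{COP}(n)$ containing $A$. Hence a maximal face is given by an exposed matrix if and only if its normal cone is a ray.

**Lemma 3.**

(i) *If $\mathcal F$ is maximal, then its normal cone is nonzero, and $\mathcal F=\mathcal F(B)$ for every nonzero $B$ in it.*

(ii) *If $\mathcal N(Z)\ne\{0\}$ and all its nonzero elements have the same zeros, then $\mathcal N(Z)$ is the normal cone of a maximal face.*

(iii) *If $\mathcal K$ is the normal cone of a maximal face of $\mathbb{CP}(n)$, $n\ge2$, then $\{B\oplus0:B\in\mathcal K\}$ is the normal cone of a maximal face of $\mathbb{CP}(n+1)$.*

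**Proof.** Every face other than $\mathbb{CP}(n)$ lies in some $\mathcal F(B)$ with $B\ne0$, and $\mathcal F(B)\ne\mathbb{CP}(n)$ for all such $B$. This proves (i).

In (ii), take $0\ne A\in\mathcal N(Z)$. If $\mathcal F(A)\subset\mathcal F(B)$ with $B\neq0$, then $B\in\mathcal N(Z)$, so $\mathcal F(B)=\mathcal F(A)$. Thus $\mathcal F(A)$ is maximal, and its normal cone is $\mathcal N(Z)$.

In (iii), let $Z=Z(B)$ for the nonzero $B\in\mathcal K$. The supports of the vectors in $Z$ cover $[n]$. Indeed, if $i$ were missed, then $e_ie_i^\top$ and $e_ie_j^\top+e_je_i^\top$, $j\ne i$, would be elements of $\mathcal K$ with different zeros. By (1), the last column of a matrix in $\mathcal N(Z\times\mathbb R_+)$ is nonnegative and orthogonal to $Z\times\mathbb R_+$, so it vanishes. Now apply (ii). $\Box$

**Lemma 4** (Holmgren and Zhang; see [13], Lemma 2). *For $n\ge3$, every maximal face of $\mathbb{CP}(n)$ has dimension at least $n$.*

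## 3 Polyhedrality of the Normal Cones of Maximal Faces

Let $0\ne A\in\mathbb{COP}(n)$ have minimal zeros $\tau^1,\dots,\tau^p$. Define the polyhedral cone
$$\mathcal P(A):=\{B\in\mathbb S(n):\ B\tau^j\ge0\ \ \forall j,\quad (\tau^i)^\top B\tau^j=0\ \text{ whenever }(\tau^i)^\top A\tau^j=0\}.$$
By Lemma 1 and (1), a matrix $B$ lies in $\mathcal P(A)$ if and only if $Bx\ge0$ and $B[x]=0$ for all $x\in Z(A)$. Thus $\mathcal N(Z(A))\subset\mathcal P(A)$. By Lemma 2, the two cones have the same span. In particular, $A$ is exposed if and only if $\dim\mathcal P(A)=1$, which is the test of [7]. Our first main result treats the remaining case.

**Theorem 2.** *Let $0\ne A\in\mathbb{COP}(n)$ and $\dim\mathcal P(A)\ge2$. The face $\mathcal F(A)$ is maximal if and only if $\mathcal P(A)$ is pointed and every generator $B$ of an extreme ray of $\mathcal P(A)$ satisfies*
$$B[x]>0\qquad\forall x\in\mathbb R^n_+\setminus Z(A).\tag{2}$$
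*In this case the normal cone of $\mathcal F(A)$ equals $\mathcal P(A)$. Consequently, the normal cone of every maximal face of $\mathbb{CP}(n)$ is polyhedral.*

**Proof.** Put $\mathcal N:=\mathcal N(Z(A))$. Suppose that $\mathcal P(A)$ is pointed and its generators satisfy (2). Then every nonzero element of $\mathcal N\subset\mathcal P(A)$ has the same zeros as $A$, and Lemma 3(ii) applies.

Conversely, let $\mathcal F(A)$ be maximal and let $0\ne B\in\mathcal P(A)$. Since $\dim\mathcal N\ge2$, we can choose $A_0\in\mathcal N$ linearly independent of $B$. Put $A_t:=(1-t)A_0+tB$, and let $t_*$ be the largest $t\in[0,1]$ with $A_t\in\mathcal N$. As $A_{t_*}\ne0$, Lemma 3(i) gives $Z(A_{t_*})=Z(A)$. By Lemma 2, $A_{t_*}+\delta B\in\mathcal N$ for some $\delta>0$. This matrix is a positive multiple of $A_t$ with $t=(t_*+\delta)/(1+\delta)$. Hence $t_*=1$ and $B\in\mathcal N$.

So $\mathcal P(A)=\mathcal N$. This cone is pointed, and (2) follows from Lemma 3(i). $\Box$

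## 4 Maximal Faces That Are Not Given by Exposed Rays

### 4.1 Preliminary Results

Our constructions add rows and columns to a copositive matrix, as in [3, 13]. Here the border has to serve a whole family of matrices. Its zeros must fix the constant entries of the family and leave the other entries free to move.

Let a symmetric matrix $M$ have unit diagonal on an index set $T$. We call $T$

- *flat* if $M_{ij}=1$ for all $i,j\in T$;
- *free* if $M_{ij}\ne1$ for all distinct $i,j\in T$;
- a *triangle* if $|T|=3$ and the submatrix on $T$ is positive semidefinite, with kernel spanned by a positive vector.

In the last case, the kernel vector extended by zeros is called the *triangle vector*.

**Lemma 5.**

(i) *Let $M$ have unit diagonal on $Y$. For every $x\ge0$ there is $x'\ge0$, equal to $x$ outside $Y$, such that $M[x']\le M[x]$ and $Y\cap\operatorname{supp}x'$ is a free subset of $\operatorname{supp}x$. In particular, a matrix with unit diagonal is copositive if its submatrices on free sets are.*

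(ii) *Let $T$ be a triangle of $M$ with vector $u$. If $X$ is copositive, $X[u]=0$ and $X_{ii}=s$ for $i\in T$, then $X=sM$ on $T\times T$.*

**Proof.** (i) If $M_{ii}=M_{jj}=M_{ij}=1$, the form is affine in the direction $e_i-e_j$. So the weight $x_i+x_j$ can be moved to one of $i,j$ without increasing the form. Repeat this step.

(ii) The equalities in (1) are three linear equations for the three off-diagonal entries. Their determinant is $\pm2\prod_{i\in T}u_i\neq0$, and $sM$ satisfies them. $\Box$

Part (i) is the classical argument behind [11, 12]. Triangles are the building blocks of the matrices in [9]. The next construction adapts the description of extremal $\pm1$ matrices by triangle-free graphs of diameter two [2, 8].

Let $M$ have unit diagonal and index set $W$. Let $\mathcal S$ be a family of flat sets that contains all singletons, and suppose that no two members of $\mathcal S$ cover $W$. Introduce new indices $v^*$ for $v\in W$ and $w_T$ for $T\in\mathcal S$. Let $\Gamma$ be the graph with edges
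$$v\sim v^*,\qquad v\sim w_T\ \ (v\in T),\qquad v^*\sim w_T\ \ (v\notin T).$$
Extend $M$ to a matrix $M^\sharp$ of order $2|W|+|\mathcal S|$, whose new entries are $-1$ on the edges of $\Gamma$ and $1$ elsewhere. Put
$$Z^\sharp:=\{e_\alpha+e_\beta:\alpha\sim\beta\}\ \cup\ \{2e_\alpha+e_\beta+e_\gamma:\alpha\sim\beta,\ \alpha\sim\gamma\}.$$

**Proposition 1.**

(i) *A free set of $M^\sharp$ containing a new index lies in an edge of $\Gamma$. Each $u\in Z^\sharp$ satisfies $M^\sharp u=0$ on $\operatorname{supp}u$.*

(ii) *Two indices are at distance at most $2$ in $\Gamma$ if one of them is new, or if both lie in a member of $\mathcal S$.*

(iii) *If $X\in\mathcal N(Z^\sharp)$, there is $s\ge0$ such that $X_{\alpha\beta}=sM^\sharp_{\alpha\beta}$ for all $\alpha,\beta$ at distance at most $2$.*

**Proof.** The neighborhoods of $v$, $v^*$ and $w_T$ are
$$\{v^*\}\cup\{w_T:v\in T\},\qquad \{v\}\cup\{w_T:v\notin T\},\qquad T\cup\{v^*:v\notin T\}.$$
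They are all flat, which gives (i).

For (ii), we list a common neighbor for each nonadjacent pair in question.

| Pair | Common neighbor |
|---|---|
| $u,v\in T$ | $w_T$ |
| $v^*,u$ with $u\in W\setminus\{v\}$ | $w_{\{u\}}$ |
| $v^*,u^*$ | $w_{\{z\}}$ with $z\ne u,v$ |
| $w_T,v$ with $v\notin T$ | $v^*$ |
| $w_T,v^*$ with $v\in T$ | $v$ |
| $w_T,w_{T'}$ | $v^*$ with $v\notin T\cup T'$ |

In (iii), relation (1) gives $X_{\alpha\alpha}=-X_{\alpha\beta}=X_{\beta\beta}$ on each edge. Since $\Gamma$ is connected, the diagonal of $X$ is a constant $s$. Then $X[2e_\alpha+e_\beta+e_\gamma]=0$ gives $X_{\beta\gamma}=s$. $\Box$

**Proposition 2.** *Let $-1<t_0<t_1<1$. Let $M(t)$, $t\in[t_0,t_1]$, be copositive matrices with unit diagonal on an index set $U\ni a,b$. Suppose that $M_{ab}(t)=t$ and that the other off-diagonal entries are constants in $(-1,1)$. Then there are copositive extensions $B(t)$ of $M(t)$, affine in $t$ and with unit diagonal, with the following properties.*

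(i) *$\operatorname{cone}\{B(t_0),B(t_1)\}=\mathcal N(Z)$ for a finite set $Z$.*

(ii) *If $M(t)$ is strictly copositive, then $Z(B(t))\subset Z(B(t'))$ for all $t'\in[t_0,t_1]$.*

(iii) *For rational data, $B(t)$ is rational and computable in polynomial time. So is the list of its minimal zeros, provided that $M(t)$ is strictly copositive.*

**Proof.** First add three indices $a',b',p$. On $E:=\{a,a',p,b,b'\}$, define the matrix by the form
$$\lambda^2+2t\lambda\mu+\mu^2+2x_p\bigl((t-t_0)x_b+(t_1-t)x_{b'}\bigr),\tag{3}$$
where $\lambda=x_a-x_{a'}-x_p$ and $\mu=x_b-x_{b'}$. This form is copositive and agrees with $M(t)$ on $\{a,b\}$. Its entries at $(p,b)$ and $(p,b')$ are the constants $-t_0$ and $t_1$. All entries between $\{a',b',p\}$ and $U\setminus\{a,b\}$ are set to $1$.

Next consider the pairs $\{p,b\}$, $\{p,b'\}$ and all pairs in $U$ other than $\{a,b\}$. For such a pair $\{i,j\}$, with entry $c$, take unit vectors $f_i,f_j$ with inner product $c$. Then
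$$f:=-\frac{3f_i+(4+2c)f_j}{5+4c}$$
is also a unit vector. Add a new index with entries $f^\top f_i$ and $f^\top f_j$ at $i$ and $j$, and with all other entries equal to $1$. It forms a triangle with $i$ and $j$, with vector $(3,\,4+2c,\,5+4c)$.

Let $W$ be the index set obtained so far, so $|W|\ge7$. Apply Proposition 1 with a family $\mathcal S$ such that every flat pair lies in a member of $\mathcal S$. One can always take all singletons and all flat pairs. Call the resulting matrix $B(t)$.

Every free set of $B(t)$ lies in $U$, in $E$, in one of the added triangles, or in an edge of $\Gamma$. Hence $B(t)$ is copositive by Lemma 5(i). Moreover,
$$B(t)[x]-B(t')[x]=2(t-t')(x_a-x_{a'})(x_b-x_{b'}).\tag{4}$$

(i) Let $Z$ consist of $Z^\sharp$, the triangle vectors, and
$$e_a+e_p,\qquad e_a+e_{a'},\qquad e_b+e_{b'},\qquad e_a+e_{a'}+e_b+e_{b'}.$$
All $B(t)$ lie in $\mathcal N(Z)$. Conversely, let $X\in\mathcal N(Z)$. By Proposition 1, Lemma 5(ii) and (1), there is $s\ge0$ such that $X$ agrees with $sB(t)$ in all entries that do not depend on $t$. Relation (1) for the last listed vector gives
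$$X_{ab}=X_{a'b'}=-X_{ab'}=-X_{a'b}.$$
The coordinates $b$ and $b'$ of $X(e_a+e_p)\ge0$ give $st_0\le X_{ab}\le st_1$. Thus $X=sB(t)$ for some $t\in[t_0,t_1]$.

(ii) Let $x$ be a zero of $B(t)$. By (4), we may assume that $\operatorname{supp}x$ meets both $\{a,a'\}$ and $\{b,b'\}$, and it suffices to prove $x_b=x_{b'}$.

On $\operatorname{supp}x$, the matrix $B(t)$ is a Gram matrix of unit vectors. Call two indices equivalent if their vectors coincide. Moving the weight of every class to one representative yields a zero with free support. Since $|t|<1$, there is a system of representatives meeting both $\{a,a'\}$ and $\{b,b'\}$.

Any such system lies in $U$ or in $E$. It cannot lie in $U$, because $M(t)$ is strictly copositive. By (3), the resulting zero therefore has equal positive weights at $b$ and $b'$. So every such system contains both $b$ and $b'$.

If the class of $b$ had a second element, we could use it in place of $b$. The new system would still meet both sets, a contradiction. The same holds for $b'$. Hence both classes are singletons, and $x_b=x_{b'}$.

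(iii) The construction is rational and of polynomial size. The support of a minimal zero is free, since an entry $1$ at $(i,j)$ would give a second kernel vector $e_i-e_j$, contrary to Lemma 1. By the list of free sets and (3), the minimal zeros are the triangle vectors and the vectors $e_i+e_j$ with $B_{ij}(t)=-1$. $\Box$

### 4.2 A Counterexample and the Complexity of Maximality

**Theorem 3.** *For every $n\ge26$, the cone $\mathbb{CP}(n)$ has a maximal face with a two-dimensional normal cone. This face is not of the form $\mathcal F(A)$ for any exposed matrix $A$.*

**Proof.** Apply Proposition 2 to $U=\{a,b\}$ and $t\in[-\frac12,\frac12]$. All $M(t)$ are positive definite, so all $B(t)$ have the same zeros. By Lemma 3(ii), they generate the normal cone of a maximal face.

Here $W=\{a,a',p,b,b',g,h\}$, with triangles $\{p,b,g\}$ and $\{p,b',h\}$. For $\mathcal S$ we may take the seven singletons and
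$$\{g,h,a\},\quad\{g,h,a'\},\quad\{g,b'\},\quad\{h,b\},\quad\{a',p\}.$$
The order of $B(t)$ is $14+12=26$. Lemma 3(iii) gives all larger orders. $\Box$

Now suppose that a rational copositive matrix $A\neq0$ is given together with all its minimal zeros. The correctness of this input is assumed. Extremality of $A$ is then decided by a linear system ([7], Theorem 17), and exposedness by computing $\dim\mathcal P(A)$. So the necessary condition and the sufficient condition of Theorem 1 can both be tested in polynomial time. The property between them is harder.

**Theorem 4.** *For this input, deciding whether $\mathcal F(A)$ is maximal is coNP-complete. It remains so for extremal $A$.*

**Proof.** By Theorems 1 and 2, $\mathcal F(A)$ is not maximal exactly when $\dim\mathcal P(A)\ge2$ and one of the following holds:

- $\mathcal P(A)$ contains a line;
- some extreme generator $B$ of $\mathcal P(A)$ and some $x\ge0$ satisfy $B[x]\le0<A[x]$.

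The dimension and the first alternative are checked by linear programming. In the second alternative, $B$ can be chosen of polynomial size. If $B$ is not copositive, so can $x$ [15]. If $B$ is copositive, write $x$ as a sum of minimal zeros $\sigma^i$ of $B$. Then some $\sigma^i+\sigma^j$, possibly with $i=j$, is a zero of $B$ but not of $A$. By Lemma 1, the $\sigma^i$ can be scaled to have polynomial size. Hence the problem is in coNP.

For hardness we encode the NP-complete partition problem, in the manner of [15]. Given positive integers $c_1,\dots,c_m$, it asks whether $\sum\pm c_i=0$ for some choice of signs. Put $\sigma:=3\sum c_i^2$ and consider the copositive form
$$\Bigl(\sum_ic_i(y_i-y_i')\Bigr)^2+\sum_ic_i^2\bigl(3(y_i+y_i'-x_a)^2+2y_iy_i'\bigr)+\frac{(\sigma-1)^2}{4}(x_a-x_b)^2.$$
Up to scaling, its zeros are given by
$$x_a=x_b=1,\qquad \{y_i,y_i'\}=\{0,1\},\qquad \sum_i c_i(y_i-y_i')=0.$$
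So it has a zero if and only if a partition exists.

The diagonal entries are the squares of $2c_i$, $(\sigma+1)/2$ and $(\sigma-1)/2$. Scaling to unit diagonal therefore gives a rational matrix. Its entry at $(a,b)$ is $t_0:=-(\sigma-1)/(\sigma+1)$. Its other off-diagonal entries are among $\frac34$, $\pm\frac14$, $0$ and $-3c_i/(\sigma+1)$, all in $(-1,1)$.

Let $M(t)$, $t\in[t_0,0]$, be obtained by replacing the entry at $(a,b)$ with $t$. For $t>t_0$ this adds a positive multiple of $x_ax_b$, so $M(t)$ is strictly copositive. Take $A:=B(0)$ from Proposition 2. It is extremal by (i), and its minimal zeros are known by (iii).

If there is no partition, all $B(t)$ have the same zeros by (ii), and $\mathcal F(A)$ is maximal. If there is one, then $Z(A)\subsetneq Z(B(t_0))$, and $\mathcal F(A)$ is not maximal. $\Box$

## 5 Classification of the Normal Cones of Maximal Faces

### 5.1 Preliminary Results

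We now construct a border that imposes prescribed linear equations and inequalities on a matrix of order $n$. The border depends only on $k$ sums of coordinates, so its size is independent of $n$. This will matter in Section 6.

Partition $[n]$ into $k\ge3$ nonempty classes. Let $\pi:\mathbb R^n\to\mathbb R^k$ sum the coordinates within each class. For $v\in[k]$, let $u^v$ be the vector that is constant on class $v$, zero elsewhere, and has coordinate sum $1$.

Fix $\kappa>0$. For $i\in[m]$, fix a vector $\ell^i\in\mathbb R^k$ and a nonempty finite set $\Omega_i\subset\mathbb R^n_+$ on which $(\ell^i)^\top\pi x$ takes a constant value $\gamma_i>0$. Let $\Pi$ be the set of all $A\in\mathbb S(n)$ such that
$$Au^v=\kappa\mathbf 1\ \text{ on class }v\qquad(v\in[k]),\tag{5}$$
$$Ax\ge\pi^\top\ell^i,\ \text{ with equality on }\operatorname{supp}x\qquad(x\in\Omega_i,\ i\in[m]).\tag{6}$$

**Proposition 3.** *Suppose that the following conditions hold.*

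a) *$\Pi$ is nonempty and bounded.*

b) *The vectors $u^v$ and $(x-x')\circ\pi^\top\ell^i$, where $x,x'\in\Omega_i$ and $i\in[m]$, span $\mathbb R^n$.*

c) *There is a positive definite $S\in\mathbb S(k)$ with all diagonal entries $\kappa$ such that $A[x]\ge S[\pi x]$ for all $A\in\Pi$ and $x\ge0$. Equality holds only for multiples of the vectors $u^v$.*

d) *For all $A\in\Pi$ and $i\in[m]$, the form*
$$G_i(x,z):=A[x]-2z\,(\ell^i)^\top\pi x+\gamma_iz^2$$
*is copositive, and its only zeros are multiples of $(x,1)$ with $x\in\Omega_i$.*

*Then $\operatorname{cone}(\Pi\times\{1\})$ is linearly isomorphic to the normal cone of a maximal face of $\mathbb{CP}(N)$ for some $N\le n+59k+20m$.*

**Proof.** Divide $A$, $S$ and all $\ell^i$ by $\kappa$. Then divide $\ell^i$ and $\Omega_i$ by the square root of the new $\gamma_i$. Thus we may assume that $\kappa=\gamma_i=1$.

*Step 1: the border.* Choose $\varepsilon\in(0,1)$ such that all matrices $S-\varepsilon^2\ell^i(\ell^i)^\top$ are positive definite. Let $W$ consist of $V:=[k]$, two indices $p_i,q_i$ for each $i\in[m]$, and five indices $g^v_1,\dots,g^v_5$ for each $v\in V$. We define a matrix $M$ on $W$ with unit diagonal. It equals $S$ on $V$, and
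$$M_{vp_i}=M_{vq_i}=-\varepsilon\ell^i_v,\qquad M_{p_iq_i}=2\varepsilon^2-1.$$

For $v\in V$, let $\Phi_v$ be the graph formed by the cycle $g^v_1\cdots g^v_5$ and the edges $g^v_1p_i$ and $g^v_2q_i$, $i\in[m]$. It is connected and contains an odd cycle, but no cycle of length three.

For each vertex $\alpha$ of $\Phi_v$, write $M_{v\alpha}=-\cos\varphi_{v\alpha}$ with $\varphi_{v\alpha}\in(0,\pi)$. For $\alpha=p_i,q_i$ this defines the angle. For $\alpha=g^v_j$ it defines the entry, and we choose these angles so small that $\varphi_{v\alpha}+\varphi_{v\beta}<\pi$ on every edge $\alpha\beta$ of $\Phi_v$. On these edges put
$$M_{\alpha\beta}:=\cos(\varphi_{v\alpha}+\varphi_{v\beta}).$$
On $\{v,\alpha,\beta\}$, the matrix $M$ is then the Gram matrix of planar unit vectors at the angles $0$, $\pi-\varphi_{v\alpha}$ and $\pi+\varphi_{v\beta}$. So this set is a triangle, with vector
$$\sin(\varphi_{v\alpha}+\varphi_{v\beta})\,e_v+\sin\varphi_{v\beta}\,e_\alpha+\sin\varphi_{v\alpha}\,e_\beta.\tag{7}$$
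All remaining entries of $M$ are $1$.

The seven sets $\{p_i:i\in[m]\}$, $\{q_i:i\in[m]\}$ and $\{g^v_j:v\in V\}$, $j\in[5]$, are flat and partition $W\setminus V$. Let $\mathcal S$ consist of the singletons and the sets
$$\{\alpha\}\cup\{\beta\in T:M_{\alpha\beta}=1\},$$
where $\alpha\in W$ and $T$ is one of the seven sets. The members of $\mathcal S$ are flat and cover all flat pairs. Each contains at most one element of $V$, so no two of them cover $W$.

Form $M^\sharp$. Its order is at most $10|W|=60k+20m$. Let $Y$ be the set of its indices outside $V$, and write
$$M^\sharp=\begin{pmatrix}S&C\\C^\top&Q\end{pmatrix},\qquad B(A):=\begin{pmatrix}A&\pi^\top C\\C^\top\pi&Q\end{pmatrix}\quad(A\in\Pi).$$

*Step 2: the matrices $B(A)$ are copositive and have the same zeros.* Let $(x,y)\ge0$. By Lemma 5(i), there is $y'\ge0$ with free support $Y_0$ such that $B(A)[x,y']\le B(A)[x,y]$.

Suppose that $Y_0$ contains both $p_i$ and $q_i$. Then $Y_0=\{p_i,q_i\}$, and with $z=\varepsilon(y'_{p_i}+y'_{q_i})$ we have
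$$B(A)[x,y']=G_i(x,z)+(1-\varepsilon^2)(y'_{p_i}-y'_{q_i})^2\ge G_i(x,z)\ge0.$$

Otherwise, $Y_0$ contains at most one of the indices $p_1,q_1,\dots,p_m,q_m$. Every free subset of $V\cup Y_0$ then lies in some $V\cup\{p_i\}$, some $V\cup\{q_i\}$, a triangle (7), or an edge of $\Gamma$. On these sets $M^\sharp$ is positive semidefinite. By Lemma 5(i),
$$B(A)[x,y']=A[x]-S[\pi x]+M^\sharp[\pi x,y']\ge A[x]-S[\pi x]\ge0.$$

Thus $B(A)$ is copositive. If $(x,y)$ is a zero, then c) and d) show that $x$ is a multiple, possibly $0$, of some $u^v$ or of an element of some $\Omega_i$. By (5) and (6), all matrices in $\Pi$ take the same value at such an $x$. Hence $Z:=Z(B(A))$ does not depend on $A\in\Pi$.

*Step 3: the zeros determine the border.* Let $Z_0$ consist of $Z^\sharp$ and the vectors (7). Each of its elements has at most one nonzero coordinate in $V$. Let $L$ be the linear map with $Le_v=u^v$ for $v\in V$ and $Le_\alpha=e_\alpha$ for $\alpha\in Y$. Since $A[u^v]=1$, we have $LZ_0\subset Z$. Also
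$$(x,y^i)\in Z\quad\text{for }x\in\Omega_i,\qquad\text{where }\ y^i:=\frac{e_{p_i}+e_{q_i}}{2\varepsilon}.$$

Let $X\in\mathcal N(Z)$, and let $X_1$ be its leading block of order $n$. Apply Proposition 1 and Lemma 5(ii) to the copositive matrix $L^\top XL$. We obtain $s\ge0$ such that $X_1[u^v]=s$ for all $v$, and $X=sQ$ on $Y\times Y$ except possibly at the positions $(p_i,q_i)$.

Fix an index $a$ in class $v$. Put
$$\lambda_a:=(X_1u^v)_a,\qquad \rho_\alpha:=X_{a\alpha}-\lambda_aC_{v\alpha}\quad(\alpha\in Y).$$
If $u\in Z_0$ and $u_v>0$, then $(XLu)_a=0$ by (1), and also $(M^\sharp u)_v=0$. Subtracting $\lambda_a$ times the second equation from the first gives
$$\sum_{\alpha\in Y}\rho_\alpha u_\alpha=0.$$

Taking $u\in Z^\sharp$, we get $\rho_\alpha=0$ for all $\alpha\in Y$ within distance $2$ of $v$ in $\Gamma$. By Proposition 1(ii), this covers every $\alpha\in Y$ outside $\Phi_v$. Taking the vectors (7), we see that $\rho_\alpha/\sin\varphi_{v\alpha}$ has opposite values at the ends of each edge of $\Phi_v$. This graph is connected and has an odd cycle, so $\rho=0$. Hence $X_{a\alpha}=\lambda_aC_{v\alpha}$ for all $\alpha\in Y$.

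It remains to find the vector $\lambda=(\lambda_a)_{a\in[n]}$. We have $\lambda^\top u^v=X_1[u^v]=s$. The coordinate $p_i$ of (1) at $(x,y^i)$ reads
$$2\varepsilon^2\,\lambda^\top(x\circ\pi^\top\ell^i)=s+X_{p_iq_i}\qquad(x\in\Omega_i).$$
Since also $\mathbf 1^\top(x\circ\pi^\top\ell^i)=1$ on $\Omega_i$, the vector $\lambda-s\mathbf 1$ is orthogonal to all vectors in b). Therefore $\lambda=s\mathbf 1$ and $X_{p_iq_i}=s(2\varepsilon^2-1)$. We have proved that
$$X=\begin{pmatrix}X_1&s\pi^\top C\\sC^\top\pi&sQ\end{pmatrix},\qquad X_1u^v=s\mathbf 1\ \text{ on class }v.$$

*Step 4: the normal cone.* We have $Cy^i=-\ell^i$. So (1) at $(x,y^i)$ gives $X_1x\ge s\pi^\top\ell^i$, with equality on $\operatorname{supp}x$. If $s>0$, then $X_1/s\in\Pi$. If $s=0$, then $\Pi+X_1\subset\Pi$, and a) forces $X_1=0$. Thus
$$\mathcal N(Z)=\{sB(A):s\ge0,\ A\in\Pi\}.$$
Step 2 and Lemma 3(ii) complete the proof. $\Box$

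### 5.2 Realization of Polyhedral Cones

We can now prove the converse of Theorem 2, which completes the classification.

**Theorem 5.** *A convex cone is linearly isomorphic to the normal cone of a maximal face of some $\mathbb{CP}(n)$ if and only if it is nonzero, pointed and polyhedral. Such a cone with $f$ facets occurs for every $n\ge100f+160$.*

**Proof.** Necessity follows from Theorem 2 and Lemma 3(i). A ray is realized by $\mathcal N(\{e_1,e_2\})$ in order $2$. Every other cone in question is the cone over a polytope $P$ of dimension $d\ge1$ with $f\ge d+1$ facets.

Put $T:=[d+1]$. After an affine transformation,
$$P=\{t\in\mathbb R^T:\ \mathbf 1^\top t=0,\ \ (\eta^i)^\top t\ge-1\ \ \forall i\in[f]\}.$$
Adding multiples of $\mathbf 1$ to the vectors $\eta^i$, we may assume that they are positive.

We apply Proposition 3 on the index set $T\cup\{a,b\}$, with singleton classes and $\kappa=1$. Thus $k=d+3$, $\pi$ is the identity, and b) holds trivially. Let $\mathbf 1_T$ be the indicator vector of $T$, and let $\delta>0$ be small. For each row of the following table take $\Omega=\{x\}$ and $\ell=x-h$.

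| $x$ | $h$ |
|---|---|
| $e_a+e_b$ | $\mathbf 1_T$ |
| $\mathbf 1_T+e_j$, $\ j\in T$ | $e_a+e_b$ |
| $\mathbf 1_T+e_a+e_b$ | $0$ |
| $\eta^i$, $\ i\in[f]$ | $\delta e_a+e_b$ |

Write $A=I+D$. Condition (5) says that $D$ has zero diagonal. Condition (6) says that $Dx+h\ge0$, and $Dx=0$ on $\operatorname{supp}x$.

The equalities of the first row give $D_{ab}=0$. Those of the second give $D=0$ on $T\times T$, because the vectors $\mathbf 1_T+e_j$ form a basis of $\mathbb R^T$. Those of the third give $D_{ja}=-D_{jb}=:t_j$ with $\mathbf 1^\top t=0$. The inequalities of the last row at the index $a$ say that $t\in\delta P$. For small $\delta$, all other conditions follow from these. So $\Pi$ is affinely isomorphic to $P$, and a) holds.

Take $\delta$ so small that $|t_j|<1/k$ on $\delta P$. Then every $A\in\Pi$ is positive definite. Condition c) holds for the positive definite matrix $S$ with unit diagonal and off-diagonal entries $-1/k$. For a row $(x,h)$ of the table, the form in d) is
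$$G(x',z)=A[x'-zx]+2z\,(Dx+h)^\top x',$$
which proves d).

Here $m=d+f+3$. The resulting order is at most $60(d+3)+20(d+f+3)\le100f+160$. Lemma 3(iii) gives all larger orders. $\Box$

**Remark 1.** In the worst case, the order must grow linearly with $f$. The normal cones of the faces $\mathcal F(A)$ form a semialgebraic family with $n(n+1)/2$ parameters. Up to linear isomorphism, the cones of dimension $e\ge3$ with $2e$ facets depend on at least $2e(e-1)-e^2$ parameters. So some of them require $n(n+1)/2\ge e^2-2e$.

## 6 Estimation of the Dimensions of the Normal Cones

Denote by $nor(n)$ the largest dimension of the normal cone of a maximal face of $\mathbb{CP}(n)$. If all maximal faces were given by exposed rays, it would equal $1$. Our last main result shows that it differs from $\dim\mathbb S(n)$ by a term of order $n$.

**Theorem 6.** *For all $n\ge3$,*
$$\frac{n(n+1)}2-707n\ \le\ nor(n)\ \le\ \frac{n(n+1)}2-n.$$

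**Proof.** A face is orthogonal to its normal cone, so the upper bound follows from Lemma 4. The lower bound is trivial for $n<705$. For larger $n$ we apply Proposition 3 in order $5r$, $r\ge2$, with $k=5$ and $m=20$.

Write $x=(x_1,\dots,x_r)$ with blocks $x_b\in\mathbb R^5$, whose coordinates are indexed by $\mathbb Z_5$. Class $v$ consists of the $v$-th coordinates of all blocks, so $\pi x=\sum_bx_b$. We use two kinds of sets $\Omega_i$. Vectors spread over all blocks will fix the block row sums of a matrix. Vectors concentrated in one block will bound its off-diagonal blocks from below. Only $O(r)$ equations arise in this way.

*Step 1: the sets $\Omega_i$.* Let $H$ be the circulant matrix with first row $(6,-5,2,2,-5)$. It is a non-copositive perturbation of a matrix from [9], and all its $2\times2$ principal submatrices are positive definite. Put $R:=H\oplus\dots\oplus H\in\mathbb S(5r)$.

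Let $\mathcal T$ consist of the ten vectors
$$\mu^j=5e_{j-1}+8e_j+5e_{j+1},\qquad \nu^j=3e_{j-1}+5e_j+3e_{j+1}\qquad(j\in\mathbb Z_5).$$
Note that $5\nu^j-3\mu^j=e_j$. In the coordinate order $j-2,\dots,j+2$ we have
$$H\mu^j=(1,0,-2,0,1)^\top,\qquad H\nu^j=(1,-1,0,-1,1)^\top.\tag{8}$$
Let $\mathcal E$ consist of the ten vectors $e_v+e_w$ with $v\ne w$. We attach a set $\Omega_\xi$ and a vector $h^\xi$ to each $\xi\in\mathcal E\cup\mathcal T$.

- For $\xi\in\mathcal E$, let $\Omega_\xi=\{(\xi/r,\dots,\xi/r)\}$ and $h^\xi=H\xi/r$.
- For $\xi\in\mathcal T$, let $\Omega_\xi$ consist of the $r$ vectors with one block $\xi$ and all other blocks $0$. Let $h^\xi=\min(H\xi,0)$, taken entrywise.

In both cases,
$$Rx\ge\pi^\top h^\xi,\ \text{ with equality on }\operatorname{supp}x\qquad(x\in\Omega_\xi).\tag{9}$$
For $\xi\in\mathcal E$, equality holds in all coordinates. We claim that also
$$R[x]\ge\xi^\top h^\xi\quad\text{if }x\ge0\text{ and }\pi x=\xi,\ \text{ with equality exactly on }\Omega_\xi.\tag{10}$$

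For $\xi\in\mathcal E$, this follows from the strict convexity of $H[\cdot]$ on two coordinates.

Let $\xi\in\mathcal T$. By (8), $H\xi\le0$ on $\operatorname{supp}\xi$ and $H[\xi]<0$. So the submatrix of $H$ on $\operatorname{supp}\xi$ has one negative and two positive eigenvalues. Hence $H[y]>0$ for all nonzero $y$ with $\operatorname{supp}y\subset\operatorname{supp}\xi$ and $y^\top H\xi=0$.

Write $x_b=t_b\xi+y_b$ with $t_b:=x_b^\top H\xi/H[\xi]$. Then $t_b\ge0$, $\sum_bt_b=1$ and $y_b^\top H\xi=0$. Therefore
$$R[x]=H[\xi]\sum_bt_b^2+\sum_bH[y_b]\ \ge\ H[\xi]=\xi^\top h^\xi.$$
Equality holds exactly when all $y_b$ vanish and one $t_b$ equals $1$. This proves (10).

*Step 2: a base matrix.* For $\theta>0$ put $A_0:=\pi^\top\pi+\theta R$, and consider the forms
$$G^0_\xi(x,z):=\|\pi x-z\xi\|^2+\theta\bigl(R[x]-2z(h^\xi)^\top\pi x+z^2\,\xi^\top h^\xi\bigr),$$
$$E^0(x):=\frac15\sum_{v\ne w}(\pi x)_v(\pi x)_w+\theta\Bigl(R[x]-\frac6r\|\pi x\|^2\Bigr).$$
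Here the norm is Euclidean and the sum runs over ordered pairs.

By (9) and (10), Lemma 2 applies to the two summands of $G^0_\xi$. For small $\theta$, this form is copositive, and its zeros are the multiples of $(x,1)$ with $x\in\Omega_\xi$.

The zeros of the first summand of $E^0$ are the vectors supported in one class $v$. At such a zero, its gradient vanishes exactly on that class. On that class the second bracket equals $6(\|x\|^2-(\mathbf 1^\top x)^2/r)$, which is positive semidefinite with kernel spanned by $u^v$. By Lemma 2, for small $\theta$ the form $E^0$ is copositive, and its zeros are the multiples of the $u^v$.

Fix $\theta<\frac12$ with these properties and with $\xi^\top(\xi+\theta h^\xi)>0$ for all $\xi$.

*Step 3: the polytope $\Pi$.* For small $\delta>0$ put $\kappa:=1+6\theta/r+\delta$ and
$$\ell^\xi:=\xi+\theta h^\xi+2\delta\mathbf 1\quad(\xi\in\mathcal E),\qquad \ell^\xi:=\xi+\theta h^\xi\quad(\xi\in\mathcal T).$$
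Write $A=A_0+\delta D$, where $D$ has $5\times5$ blocks $D_{cb}$.

Condition (5) says that $Du^v=\mathbf 1$ on class $v$. For $\xi\in\mathcal E$, condition (6) says that $D(u^v+u^w)\ge2\cdot\mathbf 1$, with equality on the classes $v$ and $w$. Together these conditions are equivalent to $Du^v=\mathbf 1$ in all coordinates, for all $v$. That is,
$$\sum_cD_{cb}=rJ\qquad(b\in[r]).\tag{11}$$

For $\xi\in\mathcal T$, the equalities in (6) say that $D_{bb}\mu^j$ and $D_{bb}\nu^j$ vanish on $\{j-1,j,j+1\}$. Then so do $D_{bb}e_j$ and $D_{bb}(e_{j-1}+e_{j+1})$. Taken over all $j$, these equalities are equivalent to
$$D_{bb}=0\qquad(b\in[r]).\tag{12}$$
The remaining conditions in (6) are $\delta(D_{cb}\xi)_v\ge\theta h^\xi_v$ for $c\ne b$. Those with $h^\xi_v=0$ read
$$(D_{cb}\xi)_v\ge0\qquad(c\ne b,\ \ \xi\in\mathcal T,\ \ (H\xi)_v\ge0).\tag{13}$$

Let $\Delta$ be the set of symmetric matrices satisfying (11)–(13). It does not depend on $\delta$. It contains the matrix with $D_{cb}=\frac r{r-1}J$ for $c\neq b$, at which all inequalities (13) are strict. Since (11) and (12) consist of $25r+15r$ equations,
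$$\dim\Delta\ge\frac{5r(5r+1)}2-40r.\tag{14}$$

We show that $\Delta$ is bounded. By (11) and (12), the nonnegative numbers in (13) have fixed sums over $c$, so they are bounded. Fix $v$. By (8), the vectors $\xi$ occurring in (13) include $\mu^{v\pm2}$, $\nu^{v\pm2}$ and $\nu^v$. Their span contains $e_{v\pm2}$, hence $e_{v\pm1}$, hence $e_v$. So row $v$ of every block $D_{cb}$ is bounded.

It follows that for small $\delta$ the conditions with $h^\xi_v<0$ hold throughout $\Delta$. Hence $\Pi=A_0+\delta\Delta$, and a) holds.

*Step 4: conditions b), c) and d).* For $\xi=\mu^j$ we have
$$\xi\circ\ell^\xi=25e_{j-1}+(64-16\theta)e_j+25e_{j+1}.$$
These five vectors form a basis of $\mathbb R^5$, by diagonal dominance. So the vectors $(x-x')\circ\pi^\top\ell^\xi$ with $\xi=\mu^j$ and $x,x'\in\Omega_\xi$ span $\ker\pi$. This proves b).

Take $S:=\kappa I-\frac15(J-I)$, which is positive definite. Then
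$$A[x]-S[\pi x]=E^0(x)+\delta\bigl(D[x]-\|\pi x\|^2\bigr).$$
At $u^v$ the last bracket vanishes, and its gradient is $2(\mathbf 1-\pi^\top e_v)\ge0$. Lemma 2 gives c) for small $\delta$, uniformly in $D\in\Delta$.

For $\xi\in\mathcal E$, the form in d) is
$$G^0_\xi(x,z)+\delta\bigl(D[x]-4z\,\mathbf 1^\top x+4z^2\bigr).$$
By (11), the bracket and its gradient vanish at the zeros of $G^0_\xi$.

For $\xi\in\mathcal T$, the form in d) is $G^0_\xi(x,z)+\delta D[x]$. Let $x\in\Omega_\xi$ be supported in block $b$. By (12), $Dx$ vanishes on block $b$, so $D[x]=0$. In another block $c$, the gradient of $G^0_\xi$ at $(x,1)$ equals $-2\theta h^\xi$. Wherever it vanishes, $(D_{cb}\xi)_v\ge0$ by (13).

In both cases Lemma 2 gives d) for small $\delta$, uniformly in $D\in\Delta$.

*Step 5: the count.* Proposition 3 yields a maximal face in order at most $5r+695$ whose normal cone has dimension $\dim\Delta+1$. For $n\ge705$, take $r=\lfloor(n-695)/5\rfloor$, so that $5r\ge n-699$. By Lemma 3(iii) and (14),
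$$nor(n)\ge\frac{5r(5r+1)}2-40r\ge\frac{n(n+1)}2-699n-8n.\qquad\Box$$

**Remark 2.** The maximal faces constructed here have dimension at most $707n$. Their dimension thus grows linearly, like that of the faces in [13], whose normal cones are rays.

## 7 Conclusion

For $n\ge26$, the exposed rays of $\mathbb{COP}(n)$ cut out only some of the maximal faces of $\mathbb{CP}(n)$. In general a maximal face corresponds to a polyhedral cone of copositive matrices with a common zero set. Every nonzero pointed polyhedral cone occurs in this role, and its codimension can be linear in $n$. Theorem 2 decides maximality in finitely many steps from the minimal zeros. By Theorem 4, no polynomial-time test exists unless $\mathrm P=\mathrm{NP}$.

We have not tried to optimize the constants $26$ and $707$. It remains open to find the least order in which a maximal face is given by no exposed ray, and to determine $nor(n)$ exactly.
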